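# Generic nondegeneracy of logarithmic barrier minima for all barrier parameters: the exact smoothness condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence analysis of Griva, Shanno, Vanderbei and Benson assumes that all local minima of the logarithmic barrier problem are nondegenerate for every value of the barrier parameter. We ask whether this holds for almost every joint choice of a linear perturbation of the objective and a shift of the inequality constraints. It does so for all problems whose Hessians have local modulus of continuity $\omega$ if and only if $\int_0^1 (t\,\omega(t))^{-1/2}dt=\infty$. Thus Lipschitz Hessians suffice in every dimension, and the modulus $t\log^p(1/t)$ suffices exactly when $p\le 2$. Whenever the integral converges, there is a problem in one variable for which the assumption fails under every small perturbation.

*Key words:* Interior-point method, barrier trajectory, second order conditions, genericity, Sard's theorem.

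## 1. Introduction

Griva, Shanno, Vanderbei and Benson [6] study a primal-dual interior-point method under hypotheses on the problem alone. Their hypothesis (A4) requires the local minima of the barrier problem to be nondegenerate for *every* barrier parameter $\mu>0$. The quantifier is natural, since the method computes $\mu$ from the current residual. However, (A4) is a continuum of conditions, and it can fail even for a concave quadratic on an interval. We ask whether (A4) is generic, and whether the answer depends on their next hypothesis (A5), Lipschitz continuity of the Hessians.

For a single smooth problem, Spingarn and Rockafellar [13] showed that the second order conditions hold after almost every linear perturbation of the objective and shift of the constraints. Convex and semialgebraic counterparts appear in [5,4]. Such results cover countably many values of $\mu$ fixed in advance. For smooth one-parameter families, transversality shows that the stationary points generically form curves [3,9], but the Hessian is singular where a curve turns back. The closest result known to us is that of Jongen, Jonker and Twilt [8]. It implies that, for an open and dense set of $C^3$ unconstrained families, a degenerate stationary point has a nonzero third derivative along the kernel, and so is not a minimum. That result needs third derivatives, and its perturbations do not preserve the form of a barrier function.

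Here we use only the perturbations of [13]. For inequality constrained problems whose Hessians have local modulus of continuity $\omega$, we prove that (A4) holds for almost every perturbation provided that

$$\int_0^1\frac{dt}{\sqrt{t\,\omega(t)}}=\infty \tag{1}$$

(Theorem 1). In particular, (A5) makes (A4) generic. Under the first growth condition of [6], the trajectory of global barrier minima is then piecewise $C^1$ for almost every strictly feasible perturbation (Corollary 1). For every modulus that violates (1), both conclusions can fail on an open set of perturbations (Theorem 2).

Degenerate minima occur at regular points of the primal-dual map, so Sard's theorem does not exclude them. We show that minimality imposes a mean value inequality on the value of $\mu$ at which the Hessian becomes singular. This value can then vary appreciably along the kernel direction only if the set of degenerate minima has gaps. Under (1) there is not enough room for these gaps.

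The idea that minimality costs a degenerate point an extra dimension is familiar from cut loci [7], where the distinction between Lipschitz and Hölder second derivatives also appears [10]. Sard's theorem [12] for maps $\mathbb R^{d+1}\to\mathbb R^d$ was extended to Lipschitz derivatives by Bates [1] and to Zygmund derivatives by Norton [11]; see also [2]. We prove the version that we need (Lemma 5) and claim no priority for it. Our count of gaps is in the spirit of the Marcinkiewicz integral [14, Chapter I], and the use of Cantor sets in counterexamples goes back to Whitney [15].

## 2. Problem formulation

Let $f:\mathbb R^n\to\mathbb R$ and $h=(h_1,\dots,h_m):\mathbb R^n\to\mathbb R^m$ be of class $C^2$, with $n,m\ge1$. For $(v,b)\in\mathbb R^n\times\mathbb R^m$ consider the problem

$$\min\ f(x)-v^Tx\qquad\text{s.t. } h(x)\ge b. \tag{2}$$

After the slacks $w=h(x)-b$ are eliminated, its barrier problem is to minimize

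$$B(x)=B(x;\mu,v,b)=f(x)-v^Tx-\mu\sum_{i=1}^m\log\,(h_i(x)-b_i)$$

on the open set $\{h>b\}$. A local minimum $x$ of $B$ is *degenerate* if $\nabla^2B(x)$ is singular. As noted in [6], their hypothesis can be written as follows.

**A4.** For every $\mu>0$, the matrix $\nabla^2B$ is positive definite at every local minimum of $B$.

## 3. Assumptions

We write $|\cdot|$ for the Euclidean norm and $\operatorname{mes}$ for Lebesgue outer measure. The letters $C$ and $c$ denote positive constants that may change from line to line. For an interval $I$, the concentric interval that is $j$ times as long is denoted by $jI$.

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is positive and nonincreasing. It is subadditive, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$. A map $g$ is of class $C^{0,\omega}$ if $|g(x)-g(x')|\le C\omega(|x-x'|)$ on each compact set. It is of class $C^{j,\omega}$ if its derivatives of order $j$ are of class $C^{0,\omega}$. The positive results use two assumptions.

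**S1.** The functions $f,h_1,\dots,h_m$ are of class $C^{2,\omega}$.

**S2.** The modulus $\omega$ satisfies (1).

Hypothesis (A5) of [6] implies both, with $\omega(t)=t$. Replacing $\omega(t)$ by $\omega(t)+t$ affects neither assumption, so we always take $\omega(t)\ge t$. The numbers

$$\Lambda_k=2^k\omega(2^{-k})\ge1,\qquad k=0,1,\dots,$$

are nondecreasing, and (1) is equivalent to $\sum_k\Lambda_k^{-1/2}=\infty$.

A simple example shows what can be expected. Let $h(x)=(1+x,\,1-x)$ and put

$$\phi_b(x)=-\log(1+x-b_1)-\log(1-x-b_2),\qquad \chi_b=\phi_b'/\phi_b''. \tag{3}$$

Take $f(x)=-x^2/2$. For $(v,b)=0$ and $\mu=1/2$ we have $B(x)=x^4/4+O(x^6)$, so (A4) fails. Since $\chi_b$ tends to zero at both ends of its domain, the equation $-x+\chi_b(x)=v$ has a solution for every small $(v,b)$. There $B'=B''=0$ when $\mu=1/\phi_b''(x)$. Hence degenerate *stationary points* cannot be perturbed away, and a proof of (A4) must use minimality.

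## 4. Primal-dual system

Put $d=n+m$ and $z=(x,y)\in\mathbb R^n\times\mathbb R^m_{++}$. Let $A(x)$ be the Jacobian of $h$, let $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$, and let $H(z)=\nabla^2f(x)-\sum_i y_i\nabla^2h_i(x)$. Define

$$\Phi(z,\mu)=\big(\nabla f(x)-A^Ty,\ \ h(x)-\mu Y^{-1}e\big),\qquad N(z,\mu)=H+\mu^{-1}A^TY^2A .$$

If $h(x)>b$ and $y_i=\mu/(h_i(x)-b_i)$, then

$$\nabla^2B(x)=N(z,\mu), \tag{4}$$

and $x$ is stationary for $B$ exactly when $\Phi(z,\mu)=(v,b)$. Let $\mathcal E$ be the set of all $(z,\mu)$ such that $x$ is a degenerate local minimum of $B(\,\cdot\,;\mu,\Phi(z,\mu))$. The set of perturbations for which (A4) fails is precisely $\Phi(\mathcal E)$.

In this section we assume (S1). Then $\Phi$ is of class $C^{1,\omega}$, and

$$D\Phi=\begin{bmatrix}H&-A^T&0\\ A&\mu Y^{-2}&-Y^{-1}e\end{bmatrix},\qquad 
\ker D_z\Phi=\{(u,-\mu^{-1}Y^2Au):Nu=0\}. \tag{5}$$

**Lemma 1** *Suppose that $(z^*,\mu^*)\in\mathcal E$ and that $D\Phi(z^*,\mu^*)$ has rank $d$. Near $z^*$ there are $C^{0,\omega}$ maps $M(z)>0$ and $u(z)\in\mathbb R^n$ with the following properties.*

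*(i) For $(z,\mu)$ near $(z^*,\mu^*)$, the matrix $N(z,\mu)$ is singular if and only if $\mu=M(z)$.*

*(ii) $N(z,M(z))u(z)=0$ and $A(x)u(z)\ne0$.*

*(iii) The vector $\zeta(z)=(u,-M^{-1}Y^2Au)$ has length one and lies in $\ker D_z\Phi(z,M(z))$.*

**Proof.** The rank of $D_z\Phi$ is at least $d-1$. By (5), the kernel of the positive semidefinite matrix $N(z^*,\mu^*)$ is therefore spanned by one unit vector $u$. If $Au=0$, then $Hu=0$ and $(u^T,0)D\Phi=0$, contrary to the rank assumption. So $Au\neq0$.

Put $S=A^TY^2A$. The smallest eigenvalue of $H+S/\mu$ is simple at the given point. Hence it and a corresponding eigenvector depend analytically on $(H,S,\mu)$ nearby, and the other eigenvalues stay positive. Its derivative in $\mu$ is $-|YAu|^2/\mu^2\ne0$. By the implicit function theorem, its zero set is the graph of an analytic function of $(H,S)$. Both matrices are $C^{0,\omega}$ functions of $z$, which gives (i) and (ii). Rescaling $u$ and using (5) gives (iii). ∎

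Fix an open ball $U$ about $z^*$ so small that these maps are defined on a neighborhood of its closure. Put

$$\Psi(z)=\Phi(z,M(z)).$$

For $j\ge1$, let $E_j$ be the set of $z\in U$ such that $x$ minimizes $B(\,\cdot\,;M(z),\Psi(z))$ among the points of its domain within distance $1/j$ of $x$. The next lemma takes the place of the vanishing of a third derivative.

**Lemma 2** *For each $j$ there are $C,s_0>0$ such that, for all $z\in E_j$ and $|s|\le s_0$,*

$$2\int_0^1(1-\theta)\,M(z+\theta s\zeta(z))\,d\theta-M(z)\ \ge\ -C\big(\omega(|s|)^2+\omega(s^2)\big). \tag{6}$$

**Proof.** Write $\mu=M(z)$, $(v,b)=\Psi(z)$, $u=u(z)$ and $\zeta=\zeta(z)$. The slacks $\mu/y_i$ are bounded away from zero on $U$. So, for $|t|$ below a bound independent of $z$, we may define

$$y_i(t)=\frac{\mu}{h_i(x+tu)-b_i},\qquad z_t=(x+tu,y(t)).$$

Differentiation gives $z_t=z+t\zeta+O(t^2)$, uniformly in $z$. By (4),

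$$u^T\nabla^2B(x+tu)u=u^TN(z_t,M(z_t))u+\frac{M(z_t)-\mu}{\mu M(z_t)}\,|Y(t)A(x+tu)u|^2 .$$

In the first term we may replace $u$ by $u-u(z_t)$ on both sides, so this term is $O(\omega(|t|)^2)$. In the second, the factor multiplying $M(z_t)-\mu$ is $\kappa+O(\omega(|t|))$, where $\kappa=|YAu|^2/\mu^2\ge c$. Therefore

$$u^T\nabla^2B(x+tu)u=\kappa\,\big(M(z+t\zeta)-M(z)\big)+O\big(\omega(|t|)^2+\omega(t^2)\big).$$

For uniformly small $|s|$, minimality gives

$$0\le B(x+su)-B(x)=s^2\int_0^1(1-\theta)\,u^T\nabla^2B(x+\theta su)u\,d\theta .$$

Substituting the preceding expansion proves (6). ∎

## 5. Genericity analysis

Throughout this section we assume (S1) and (S2). If $\omega(t)/t$ is bounded, we replace $\omega$ by $t\log(3+1/t)$, which preserves both assumptions. Thus we may suppose that $\Lambda_k\to\infty$.

We begin with a criterion for an image to have measure zero. In Lemmas 3 and 4, the dimension $d\ge2$ and the bounded set $E\subset\mathbb R^d$ are arbitrary. A *cube of generation $k$* is a closed dyadic cube of side $2^{-k}$.

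Call a pair $(k,l)$ of positive integers *admissible* if $k\ge 11l$ and $\Lambda_{k+7l}\le4^l$. For such a pair put

$$\lambda=2^l,\quad R=2^{-k},\quad \rho=R\lambda^{-7},\quad \eta=R\lambda^{-5},\quad \mathcal R=\{2^{-i}R:\ l<i\le2l\}.$$

The set $\mathcal R$ consists of $l$ dyadic scales. For $t\geq 0$, $r\in\mathcal R$ and $T\ge\lambda^{-1/2}$, the definitions give

$$\begin{gathered}\omega(t)\le\lambda^2\max\{t,\rho\},\qquad \omega(\rho)\le\eta,\qquad \lambda^2R^2\le\rho,\qquad \lambda^6R^2\le\eta,\\ \omega(\eta)\le\lambda^2\eta\le T^2r,\qquad r\le R/\lambda .\end{gathered} \tag{7}$$

Let $Q$ be a cube of generation $k$ that meets $E$. Its subcubes of generation $k+7l$ that meet $E$ are called *fine cubes*, and their union is denoted by $F$. Constants below never depend on $k,l,Q,r$ or $T$.

**Lemma 3** *Let $g$ map $E$ into a Euclidean space, and put $\sigma(X)=\operatorname{mes}g(E\cap X)$. Suppose that there is a constant $C_0$ with the following properties.*

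*(a) For all large $k$, every cube $Q$ of generation $k$ satisfies $\sigma(Q)\le C_0\Lambda_k^d\operatorname{mes}Q$.*

*(b) For all admissible $(k,l)$ with $l$ large, all $Q$ as above and all $T\ge\lambda^{-1/2}$, the fine cubes can be divided into two families whose unions $F'$ and $F''$ satisfy*

$$\sigma(F')\le C_0T^2\operatorname{mes}Q,\qquad \operatorname{mes}F''\le C_0\Big(\frac{\lambda}{lT}\operatorname{mes}(Q\setminus F)+\frac1\lambda\operatorname{mes}Q\Big).$$

*Then $\operatorname{mes}g(E)=0$.*

**Proof.** Let $D_k$ be the maximum of $\sigma(Q)/\operatorname{mes}Q$ over the cubes of generation $k$. Since $\sigma$ is subadditive, $D_k$ is nondecreasing. Suppose that $\operatorname{mes}g(E)>0$. Then $D_k\ge D_*>0$ for all $k$.

We claim that, for every admissible pair with $l$ large,

$$D_{k+7l}>2D_k\qquad\text{or}\qquad D_{k+7l}^{-1/2}\le D_k^{-1/2}-c\,l\,2^{-l}. \tag{8}$$

Write $D=D_k$ and $D^+=D_{k+7l}$, and assume $D^+\le2D$. Let $Q$ attain $D$, and put $\varepsilon=\operatorname{mes}(Q\setminus F)/\operatorname{mes}Q$. Choose $T=(D/2C_0)^{1/2}$, which is at least $\lambda^{-1/2}$ for large $l$. Since $\sigma(F'')\le D^+\operatorname{mes}F''$, property (b) gives

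$$D\le \frac D2+2DC_0\Big(\frac{\lambda\varepsilon}{lT}+\frac1\lambda\Big).$$

For $\lambda\ge8C_0$ this yields $\varepsilon\ge lT/(8C_0\lambda)=c\sqrt D\,l2^{-l}$. On the other hand, $E\cap Q\subset F$ implies $D\le(1-\varepsilon)D^+$. Hence $(D^+)^{-1/2}\le D^{-1/2}(1-\varepsilon/2)$, and (8) follows.

The indices $k$ with $4^{l-1}<\Lambda_k\le4^l$ form a finite interval of integers. Let $n_l$ be their number. By (S2), $\sum_l n_l2^{-l}=\infty$. Discard the first $11l$ indices of this interval. The remainder contains at least $n_l/(7l)-3$ consecutive blocks $[k,k+7l]$, each with $(k,l)$ admissible.

For large $l$, property (a) gives $D_*\le D_k\le C_04^{dl}$ on these blocks. Thus the first alternative of (8) holds for at most $Cl$ of them. Across the interval, $D_k^{-1/2}$ therefore decreases by at least

$$c\,l\,2^{-l}\Big(\frac{n_l}{7l}-3-Cl\Big).$$

The sum of these quantities over $l$ is $+\infty$. This is impossible, because $D_k^{-1/2}$ is nonincreasing and nonnegative. ∎

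To verify (b) we cut $Q$ by parallel lines. Fix a unit vector $\zeta$. On the line $\xi+\mathbb R\zeta$, where $\xi\perp\zeta$, we use the following terms.

- A *gap* is a component of the intersection of the line with $Q\setminus F$.
- An *$r$-interval* is a segment $I=\{\xi+t\zeta: ir\le t\le(i+1)r\}$, $i\in\mathbb Z$, that meets $F$.
- $G(I)$ is the sum of the squared lengths of the gaps that meet $5I$.
- $\delta(z)$ is the distance from $z$ to $F$ measured along the line.

Summing over the $r$-intervals of each line, put

$$Z_\zeta(r)=\int_{\zeta^\perp}\sum_I r\min\Big\{1,\frac{\lambda^2G(I)}{T^2r^2}\Big\}\,d\xi .$$

**Lemma 4** *Every $r$-interval satisfies*

$$\int_{5I\cap Q}\omega(\delta)\le\lambda^2G(I)+5r\eta. \tag{9}$$

*For any unit vectors $\zeta,\zeta'$ there is an $r\in\mathcal R$ such that*

$$Z_\zeta(r)+Z_{\zeta'}(r)\le\frac{96\lambda}{lT}\operatorname{mes}(Q\setminus F). \tag{10}$$

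**Proof.** On a line that meets $F$, each gap has an endpoint in $F$. So on a gap, $\delta$ is at most the length of that gap. Since $\omega(\delta)\le\lambda^2\delta+\eta$, we obtain (9). Lemma A2 of the Appendix, with $\alpha=\lambda/T$, and Fubini's theorem give

$$\sum_{r\in\mathcal R}Z_\zeta(r)\le\frac{48\lambda}{T}\operatorname{mes}(Q\setminus F).$$

Add the same bound for $\zeta'$ and average over the $l$ scales to obtain (10). ∎

We apply the criterion twice, first to the critical points of $\Phi$ and then to its regular points.

**Lemma 5** *The image under $\Phi$ of the set $\{\operatorname{rank}D\Phi<d\}$ has measure zero.*

**Proof.** *Step 1: functions of two variables.* Let $g$ be a real $C^{1,\omega}$ function on an open subset of $\mathbb R^2$, and let $E$ be a compact set on which $\nabla g=0$. We show that $\operatorname{mes}g(E)=0$.

On a small square of side $R=2^{-k}$ that meets $E$, the oscillation of $g$ is at most $CR\omega(R)=C\Lambda_kR^2$. This gives (a) of Lemma 3.

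For (b), choose $r$ by (10) for the two coordinate directions, and divide $Q$ into squares of side $r$. Call a point of $F$ *good* if it is interior to one of these squares and both the horizontal and the vertical chord $I$ of that square through it satisfy $\lambda^2G(I)\le T^2r^2$. The other points of $F$ have measure at most the left side of (10). Let $F'$ be the union of the fine cubes that contain a good point, and let $F''$ be the union of the rest. The required bound for $F''$ follows.

We have $|\nabla g|\le C\eta$ on $F$, and hence $|\nabla g|\le C(\eta+\omega(\delta))$ along each chord that meets $F$. By (9) and (7), the oscillation of $g$ on either chord through a good point is at most $CT^2r^2$. For two good points of one square, the horizontal chord through the first meets the vertical chord through the second. Their values therefore differ by at most $CT^2r^2$. The oscillation on a fine cube is at most $C\rho\eta\le CT^2r^2$. Each of the $(R/r)^2$ squares thus contributes at most $CT^2r^2$ to $\sigma(F')$. This proves (b), and Lemma 3 applies.

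*Step 2: rank $d-1$.* Near a point of this rank, take $d-1$ suitable components of $\Phi$ and two of the original variables as new coordinates. This change of coordinates and its inverse are of class $C^{1,\omega}$. After its components are reordered, $\Phi$ becomes

$$(\xi,p)\mapsto(\xi,g(\xi,p)),\qquad \xi\in\mathbb R^{d-1},\ p\in\mathbb R^2 .$$

Its critical points are those with $\nabla_pg=0$. Its critical values form a countable union of compact sets, and by Step 1 each section with $\xi$ fixed has measure zero. Fubini's theorem finishes this case.

*Step 3: rank at most $d-2$.* Cover a compact set of such points by $O(R^{-d-1})$ cubes of side $R=2^{-k}$ that meet it. The image of each cube lies within $CR\omega(R)$ of a $(d-2)$-dimensional ball of radius $CR$. The total measure is at most $C\omega(R)^2/R=C2^{-k}\Lambda_k^2$. By (S2), $\Lambda_k\le k^3$ for infinitely many $k$, so the measure is zero. ∎

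**Lemma 6** *In the setting of Lemma 2, $\operatorname{mes}\Psi(E_j)=0$ for every $j$.*

**Proof.** We apply Lemma 3 with $E=E_j$ and $g=\Psi$. Property (a) holds because $\Psi$ is of class $C^{0,\omega}$. For (b), fix $z_0\in E\cap Q$, put $\zeta_0=\zeta(z_0)$, and choose $r$ by (10) for the direction $\zeta_0$. For large $l$ we have $R\le s_0$, and all points used below lie in a fixed compact subset of the domain of $M$.

*Step 1: a mean value inequality along parallel lines.* For $z\in Q$ and $|s|\le R$ put

$$\Delta_s(z)=2\int_0^1(1-\theta)M(z+\theta s\zeta_0)\,d\theta-M(z).$$

If $z\in F$, there is a point $z'\in E\cap Q$ with $|z-z'|\le C\rho$. Also $|\zeta(z')-\zeta_0|\le C\lambda^2R$. By (7), the points $z+\theta s\zeta_0$ and $z'+\theta s\zeta(z')$ are within $C\rho$ of each other, and the error term in (6) is at most $C\eta$. Applying (6) at $z'$ gives $\Delta_s\ge-C\eta$ on $F$. The function $\Delta_s$ has modulus $C\omega$, uniformly in $s$. Hence, on every line parallel to $\zeta_0$ that meets $F$,

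$$\Delta_s(z)\ge-C\big(\eta+\omega(\delta(z))\big),\qquad z\in Q,\ |s|\le R. \tag{11}$$

*Step 2: the exceptional part.* For the $r$-interval $I$ with parameters $\xi$ and $i$, put

$$c_i(\xi)=3\int_0^1(1-\theta)^2M(\xi+(i+\theta)r\zeta_0)\,d\theta .$$

This function of $\xi$ has modulus $C\omega$. If $5I\subset Q$, then (11), Lemma A1 and (9) give

$$\int_I|M-c_i(\xi)|\le C\big(r\eta+\lambda^2G(I)\big).$$

Call a point $z\in I\cap F$ *good* if it is not an endpoint of $I$ and $|M(z)-c_i(\xi)|\le T^2r$. When $5I\subset Q$, Chebyshev's inequality and (7) show that the other points of $I\cap F$ have total length at most

$$Cr\lambda^{-2}+Cr\min\Big\{1,\frac{\lambda^2G(I)}{T^2r^2}\Big\}.$$

The intervals with $5I\not\subset Q$ cover a length of at most $6r\le6R/\lambda$ on each chord of $Q$. Integrating over $\xi$, we find that the points of $F$ that are not good have measure at most $CZ_{\zeta_0}(r)+CR^d/\lambda$.

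Let $F'$ be the union of the fine cubes that contain a good point, and let $F''$ be the union of the rest. By (10), $F''$ satisfies the bound in (b).

*Step 3: the image of the good part.* On $Q$ we have $|z-z_0|+|M(z)-M(z_0)|\le C\lambda^2R$. The remainder in the first order expansion of $\Phi$ at $(z_0,M(z_0))$ is therefore at most $C\lambda^6R^2\le C\eta$. Thus

$$\Psi(z)=\Psi(z_0)+L(z-z_0)+\big(M(z)-M(z_0)\big)a+O(\eta), \tag{12}$$

where $L=D_z\Phi$ and $a=\partial_\mu\Phi$ at that point. Both are uniformly bounded, and $L\zeta_0=0$ by Lemma 1.

Cover $Q$ by at most $CR^d/(r\eta^{d-1})$ boxes, each the product of a cube of side $\eta$ in $\zeta_0^\perp$ and an interval $[ir,(i+1)r]$ in the direction $\zeta_0$. Two good points $z,z'$ of one box satisfy

$$|L(z-z')|\le C\eta,\qquad |M(z)-M(z')|\le2T^2r+C\omega(\eta)\le CT^2r .$$

By (12), the images of all good points of the box lie within $C\eta$ of one segment of length at most $CT^2r$. The same holds for the images of the fine cubes that contain these points, since $\omega(\rho)\le\eta$. As $\eta\le T^2r$, this neighborhood of the segment has measure at most $CT^2r\eta^{d-1}$. Summing over the boxes gives $\sigma(F')\le CT^2R^d$, which completes the proof of (b). ∎

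The main theorem follows from the last two lemmas.

**Theorem 1** *Assume (S1) and (S2). Then, for almost every $(v,b)\in\mathbb R^{n+m}$, problem (2) satisfies (A4): for all $\mu>0$ simultaneously, every local minimum of $B(\,\cdot\,;\mu,v,b)$ has a positive definite Hessian. In particular, this holds if the Hessians of $f$ and of all $h_i$ are locally Lipschitz.*

**Proof.** We must show that $\operatorname{mes}\Phi(\mathcal E)=0$. Lemma 5 accounts for the points of $\mathcal E$ at which $D\Phi$ has rank less than $d$. The remaining points are covered by countably many neighborhoods furnished by Lemma 1. In each of them, every point of $\mathcal E$ has the form $(z,M(z))$ with $z\in\bigcup_jE_j$. Its image lies in $\bigcup_j\Psi(E_j)$, which has measure zero by Lemma 6. ∎

The theorem needs no convexity, compactness or constraint qualification. Adding the first growth condition of hypothesis (A2) in [6], we can describe the trajectory of global minima.

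**Corollary 1** *Assume (S1), (S2) and $\min_ih_i(x)\to-\infty$ as $|x|\to\infty$. For almost every $(v,b)$ with $\{h>b\}\neq\emptyset$, there is a set $\Sigma\subset(0,\infty)$, without accumulation points in $(0,\infty)$, with the following property. Outside $\Sigma$, the global minimum $x(\mu)$ of $B$ is unique and of class $C^1$ in $\mu$. At each point of $\Sigma$, both $x(\mu)$ and $x'(\mu)$ have finite one-sided limits.*

**Proof.** By the implicit function theorem, the nondegenerate local minima are covered by countably many $C^1$ branches $x_i(\mu,v,b)$ defined on open sets. Their barrier values $\vartheta_i$ are $C^1$, with $\nabla_v\vartheta_i=-x_i$. Hence $\{\vartheta_i=\vartheta_j,\ x_i\ne x_j\}$ is a $C^1$ hypersurface in $\mathbb R^{1+d}$. Apply Sard's theorem for $C^1$ maps in equal dimensions to its projection onto $(v,b)$. For almost every $(v,b)$, we get $\partial_\mu(\vartheta_i-\vartheta_j)\ne0$ at all points of these hypersurfaces above $(v,b)$.

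Fix such a strictly feasible $(v,b)$ that also satisfies (A4), and let $\mu_0>0$. The feasible set is compact. For $\mu$ near $\mu_0$, comparison with a fixed strictly feasible point shows that global minima exist and stay in a compact subset of $\{h>b\}$. As $\mu\to\mu_0$, they accumulate only at global minima for $\mu_0$. The latter are nondegenerate, hence finite in number.

Thus, for $\mu$ near $\mu_0$, every global minimum lies on one of the finitely many branches through these points. The values of these branches agree at $\mu_0$ and have distinct derivatives there. So exactly one branch is lowest on each side of $\mu_0$, and the assertion follows. ∎

## 6. Counterexamples

Condition (1) cannot be weakened, even for one variable, linear constraints and global minima.

**Theorem 2** *Let $\omega$ be a modulus for which the integral in (1) converges, and let $h(x)=(1+x,\,1-x)$. There is a function $f:\mathbb R\to\mathbb R$ of class $C^{2,\omega}$, with $f(x)/|x|\to\infty$ as $|x|\to\infty$, that has the following property. For every $(v,b)$ in a neighborhood of $0$, there is a $\mu^*>0$ for which $B$ has a unique global minimum $x^*$, and $B''(x^*)=0$. Moreover, every choice $x(\mu)$ of global minima satisfies*

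$$x(\mu)\to x^*,\qquad \frac{|x(\mu)-x^*|}{|\mu-\mu^*|}\to\infty\qquad\text{as }\mu\to\mu^*. \tag{13}$$

**Proof.** *Step 1: construction.* Put $\gamma_k=2^{-k}\Lambda_k^{-1/2}$. For a large integer $k_0$, let $\ell=2^{-k_0}$, $J=[\frac12,\frac12+\ell]$ and

$$K=\{x\in J:\ \operatorname{dist}(x,2^{-k}\mathbb Z)\ge\gamma_k\ \text{ for all }k\ge k_0\}.$$

The set $K$ is compact. For large $k_0$,

$$\operatorname{mes}(J\setminus K)\le2\ell\sum_{k\ge k_0}\Lambda_k^{-1/2}\le\ell/4 .$$

Define $f$, up to an affine term, by

$$q(x)=1+10\operatorname{mes}\big(K\cap(-\infty,x]\big),\qquad f''(x)=-q(x)+3000\,\omega(\operatorname{dist}(x,K)).$$

Then $f$ is of class $C^{2,\omega}$. It grows superlinearly because $q$ is bounded and $\omega(t)\ge t$.

*Step 2: a degenerate stationary point.* Use the notation (3) and put $V_b=f'+q\chi_b$. At $x=\frac12$ and $b=0$, direct calculation gives

$$\chi_b=\tfrac3{10},\qquad \chi_b'=-\tfrac1{25},\qquad \phi_b'''/\phi_b''=\tfrac{52}{15}.$$

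The function $V_b$ is Lipschitz on $J$. Almost everywhere on $J$,

$$V_b'=f''+q\chi_b'+10\chi_b\mathbf 1_K=-\tfrac{26}{25}+3\cdot\mathbf 1_K+o(1),$$

uniformly as $k_0\to\infty$ and $b\to0$. Fix $k_0$ so large that, for all small $b$,

$$V_b'\ge1\ \text{ a.e. on }K,\qquad -2\le V_b'<0\ \text{ on }J\setminus K,\qquad q\,|\phi_b'''|/\phi_b''\le4\ \text{ on }J .$$

With $x_-=\min K$ and $x_+=\max K$, we obtain $V_b(x_+)-V_b(x_-)\ge\frac34\ell-\frac12\ell>0$. Choose the linear term of $f$ so that $V_0(x_-)<0<V_0(x_+)$. Then $V_b(x_-)<v<V_b(x_+)$ for all small $(v,b)$.

Let $x^*$ be the first point of $[x_-,x_+]$ at which $V_b=v$. It belongs to $K$, because $V_b$ decreases on every component of $J\setminus K$. Put $\mu^*=q(x^*)/\phi_b''(x^*)$. For $B=f-vx+\mu^*\phi_b$ we then have $B'(x^*)=B''(x^*)=0$.

*Step 3: global minimality.* For every $s\ne0$ we claim that

$$\int_0^{|s|}(|s|-t)\,\omega\big(\operatorname{dist}(x^*+t\operatorname{sgn}s,K)\big)\,dt\ge\frac{|s|^3}{1024}. \tag{14}$$

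If $|s|\ge8\ell$, the distance is at least $|s|/8$ for $t\in[|s|/4,|s|/2]$. The integral is then at least $|s|^3/64$.

If $|s|<8\ell$, choose $k$ with $|s|/16<2^{-k}\le|s|/8$, so that $k>k_0$. The segment from $x^*$ to $x^*+s/2$ contains an interval of length $\gamma_k$ centered at a point of $2^{-k}\mathbb Z$. On this interval the distance to $K$ is at least $\gamma_k/2$, and $\omega(\gamma_k/2)\ge\Lambda_k\gamma_k/2$. The integral is at least $|s|\Lambda_k\gamma_k^2/4=|s|4^{-k}/4$. This proves (14).

The function $q$ is $10$-Lipschitz and $\phi_b''$ is convex. Since $\mu^*|\phi_b'''(x^*)|\le4$, throughout the domain of $B$ we have

$$B''(x^*+t)\ge3000\,\omega(\operatorname{dist}(x^*+t,K))-14|t| .$$

Taylor's formula and (14) give

$$B(x^*+s)-B(x^*)\ge\Big(\frac{3000}{1024}-\frac{14}{6}\Big)|s|^3\ge\frac{|s|^3}2 .$$

So $x^*$ is the unique global minimum, and $x(\mu)\to x^*$ by compactness. Stationarity of $x(\mu)$ gives

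$$(\mu^*-\mu)\,\phi_b'(x(\mu))=B'(x(\mu);\mu^*,v,b)=o(|x(\mu)-x^*|).$$

As $\phi_b'(x^*)\ne0$, this proves (13). ∎

**Remark 1** Both perturbations in Theorem 1 are needed, even for polynomials. Take $f=0$ and $n=m=1$. If $h=1-x^4$ and $v=0$, the origin is a degenerate minimum for every $b<1$. If $h=1+x+x^2/2+x^3/6-x^4$ and $b=0$, then

$$B(x)=-(v+\mu)x+\tfrac{25}{24}\mu x^4+O(x^5),$$

so (A4) fails at $\mu=-v$ for every $v<0$.

**Remark 2** The theorem does not extend to an independent barrier parameter $\mu_i$ for each constraint. In the example of Section 3, let $(v,b)$ be small and $x=(b_1-b_2-v)/3$. Let $w_1,w_2$ be the slacks at $x$, and take $\mu_i=w_i^3/(w_1+w_2)$. The first three derivatives of the weighted barrier function vanish at $x$, and the fourth is positive.

## 7. Concluding remarks

Theorems 1 and 2 show that (A4) holds for almost every perturbation of every $C^{2,\omega}$ problem of the form (2) if and only if $\omega$ satisfies (1). The condition involves neither the number of variables nor the number of constraints. In the setting of [6], hypothesis (A4) therefore follows from (A5) with probability one after an arbitrarily small random perturbation that has a density. No lower bound on the eigenvalues that is uniform in $\mu$ is asserted.

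We have not treated equality constraints. Nor have we determined when the jumps in Corollary 1 can accumulate at $\mu=0$ for a set of perturbations of positive measure.

## 8. Appendix

**Lemma A1.** *Let $I=[a,a+r]$, let $\varphi$ be continuous on $7I$, and let $\psi\ge0$ be continuous on $5I$. Suppose that*

$$\Delta_s(t):=2\int_0^1(1-\theta)\varphi(t+\theta s)\,d\theta-\varphi(t)\ge-\psi(t)\qquad(t\in5I,\ |s|\le r).$$

*Then, with $\bar\varphi=3\int_0^1(1-\theta)^2\varphi(a+\theta r)\,d\theta$,*

$$\int_I|\varphi-\bar\varphi|\le12\int_{5I}\psi .$$

**Proof.** Extend $\varphi$ and $\psi$ continuously to $\mathbb R$, and define the averaging operators

$$P_s\varphi(t)=3\int_0^1(1-\theta)^2\varphi(t+\theta s)\,d\theta .$$

For $s\neq0$ we have $\Delta_s=\frac s3(P_s\varphi)'$. This follows by integration by parts for smooth $\varphi$, and in general by locally uniform approximation. The operators $P_s$ commute with one another and with differentiation, so

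$$P_{-s}\Delta_s+P_s\Delta_{-s}=0 .$$

Let $0<s\le r$. The hypothesis for $-s$ now gives

$$P_{-s}(\Delta_s+\psi)\le P_s\psi+P_{-s}\psi\qquad\text{on }[a,a+2r].$$

Integrate over $[a,a+2r]$. Each translate $[a,a+2r]-\theta s$ contains $I$ and lies in $5I$, where $\Delta_s+\psi\ge0$. Each translate $[a,a+2r]+\theta s$ also lies in $5I$. Hence $\int_I(\Delta_s+\psi)\le2\int_{5I}\psi$, and so

$$\int_I|\Delta_s|\le3\int_{5I}\psi. \tag{15}$$

Changing the order of integration gives $P_r\varphi-\varphi=\int_0^13\tau^2\Delta_{\tau r}\,d\tau$. By (15), $\int_I|P_r\varphi-\varphi|\le3\int_{5I}\psi$. Finally, $\bar\varphi=P_r\varphi(a)$, so for $t\in I$

$$|P_r\varphi(t)-\bar\varphi|\le\frac3r\int_I|\Delta_r|\le\frac9r\int_{5I}\psi .$$

Integrating this over $I$ and adding the two bounds completes the proof. ∎

**Lemma A2.** *Let $F$ be a finite union of closed intervals, possibly points, in a compact interval $J$. Call the components of $J\setminus F$ gaps. For an interval $I=[ir,(i+1)r]$ that meets $F$, let $G(I)$ be the sum of the squared lengths of the gaps that meet $5I$. Then, for every $\alpha>0$,*

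$$\sum_{r\in\{2^j:\,j\in\mathbb Z\}}\ \sum_I r\min\{1,\alpha^2G(I)/r^2\}\le48\,\alpha\operatorname{mes}(J\setminus F).$$

**Proof.** The function $\min\{1,\cdot\}$ is subadditive, so we may estimate the contribution of each gap separately. Consider a gap of length $\gamma$. If $I$ meets $F$ and $5I$ meets the gap, then $5I$ contains an endpoint of the gap. For each $r$ there are at most $12$ such intervals. The gap therefore contributes at most

$$12\Big(\sum_{r\le\alpha\gamma}r+\sum_{r>\alpha\gamma}\frac{\alpha^2\gamma^2}{r}\Big)\le48\,\alpha\gamma .$$

Summing over the gaps gives the result. ∎
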